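# Summing over Key Terms: A Short Regret Proof for Conversational Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Conversational contextual bandits let a recommender ask about *key terms* in addition to recommending items. The main theorem of Liu, Li, Dai and Lui (KDD 2025) states that their algorithm CLiSK, which perturbs the key terms and queries the greedy one, has regret $O(\sqrt{dT\log T}+d)$. Their proof analyzes the law of the greedy choice, imports variance bounds for Gaussian maxima, and applies a matrix Chernoff inequality. We give a short proof that needs none of these steps. We bound the selected key term by a sum over all key terms and average one scalar supermartingale against a Gaussian. The proof works for every selection rule, keeps the logarithmic dependence on the number of key terms, and removes the additive term. We also give short proofs for the companion algorithms CLiME and CLiSK-ME, and show that one case of the bound claimed for CLiME is false.

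## 1 Introduction

A recommender system learns faster when it can ask its user about topics as well as observe clicks. Conversational contextual bandits [1] model this by adding queries about key terms to a linear bandit.

Without such queries, the standard regret bound for LinUCB in dimension $d$ over $T$ rounds is $O(d\sqrt T\log T)$ [2]. Liu et al. [3] propose CLiSK, which perturbs each of the $K$ key terms and queries the one with the highest estimated reward. Their main result, Theorem 1 of [3], bounds its regret by $O(\sqrt{dT\log T}+d)$. We know of no other proof of this theorem. Theirs has two demanding steps:

- **The law of the greedy choice.** To bound the covariance of the selected key term, they rotate the perturbations, condition on the winner, and import two lemmas on Gaussian maxima from [4]. The perturbations are truncated to a box, however, and the resulting covariance bound fails (Section 4.4).
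- **Matrix concentration.** They pass to the observed Gram matrix with a matrix Chernoff inequality. The version they use assumes independence, while the queries are adaptive.

We avoid both steps. For any $f\ge0$, the value of $f$ at the selected key term is at most the sum of its values at all $K$ candidates. When $f$ is a Gaussian function, this costs only $\log K$ in the exponent. Averaging over such functions shows that the *product* of the small eigenvalues of the Gram matrix falls short by at most a power of $K$. The usual LinUCB analysis needs only the logarithm of this product.

Our contributions are the following.

- We prove the main theorem of [3], including its dependence on $K$ and on the conversation rate, for every selection rule (Theorem 1). The whole proof is in Appendices A.1–A.4.
- We prove the $O(\sqrt{dT\log T})$ bounds for CLiME and CLiSK-ME under continuous and fixed interval checking (Theorem 2 and Corollary 1).
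- For exponential phase checking, we prove weaker bounds and show that the bound claimed for CLiME is false (Proposition 1).

The minimax lower bound in [3] is a separate result, which we do not revisit.

## 2 Problem Formulation

We use the model of [3]. The user has an unknown preference vector $\theta^*\in\mathbb R^d$. In round $t\le T$, the agent may hold some conversations. It then chooses an arm $x_t$ from a finite set $\mathcal A_t\subset\mathbb R^d$. Conversations are based on key terms $\tilde x_1,\dots,\tilde x_K\in\mathbb R^d$.

An *interaction* is an arm pull or a conversation. An interaction with vector $z$ returns $z^\top\theta^*$ plus noise. When a key term is perturbed, $z$ is the perturbed vector, as in the analysis of [3]. The regret is
$$
\mathrm{Reg}(T)=\sum_{t=1}^T\mathrm{reg}_t,\qquad \mathrm{reg}_t=\max_{x\in\mathcal A_t}(x-x_t)^\top\theta^* .
$$

**Assumption 1.** Arms and key terms are unit vectors, and $\|\theta^*\|\le1$.

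**Assumption 2.** Each noise term is 1-sub-Gaussian given the past and the current vector $z$.

Both assumptions hold throughout. We write $\|x\|_B^2=x^\top Bx$ and fix $\delta\in(0,1)$ and $\lambda>0$.

## 3 Algorithm Design

This section recalls the algorithms of [3]. Let $M_t=\lambda I+\sum zz^\top$, where the sum runs over all interactions before the arm pull of round $t$. Let $N_t$ be the number of conversations among them, and let $\theta_t$ be the corresponding ridge estimate. Each algorithm pulls an arm that maximizes the index
$$
x^\top\theta_t+\alpha_t\|x\|_{M_t^{-1}} .
$$

Suppose that queried vectors have norm at most $L$ and that $N_t\le\bar N_t$. The values of $L$ and $\bar N_t$ are given below. The confidence radius is
$$
\alpha_t=\sqrt\lambda+\sqrt{2\log\frac3\delta+d\log\Big(1+\frac{t+L^2\bar N_t}{\lambda d}\Big)}. \tag{1}
$$
Put $\ell_t=2\log(3/\delta)+\log\det(M_t/\lambda)$. Then $\ell_t>1$, and the AM–GM inequality for the eigenvalues of $M_t$ gives $\sqrt\lambda+\sqrt{\ell_t}\le\alpha_t$.

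### 3.1 CLiSK Algorithm

**Definition 1 (Smoothed conversation).** Draw fresh independent vectors $\varepsilon_1,\dots,\varepsilon_K$. Their coordinates are independent $\mathcal N(0,\rho^2)$ variables conditioned to lie in $[-R,R]$. Then query one vector $X\in\{\tilde x_k+\varepsilon_k: k\le K\}$, selected by any rule that depends on the past and on these draws.

CLiSK holds smoothed conversations at a rate $b\in(0,1)$, so $N_t=\lfloor bt\rfloor$. It selects the candidate with the highest estimated reward. Here $L=1+\sqrt dR$ and $\bar N_t=bt$.

### 3.2 CLiME and CLiSK-ME Algorithms

**Assumption 3.** There is $c_0\in(0,1)$ such that $\max_k|\tilde x_k^\top v|\ge c_0$ for every unit vector $v$.

Fix $\alpha\in(0,c_0^2)$. At a *check* in round $\tau$, CLiME computes an orthonormal eigenbasis $(v_i)$ of the current Gram matrix, with eigenvalues $\mu_i$. For each $\mu_i<\alpha\tau$, it finds a key term $y_i$ that maximizes $|y_i^\top v_i|$. Before the next check, it queries $y_i$ exactly
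$$
n_i=\lceil(\alpha\tau-\mu_i)/c_0^2\rceil
$$
times. There are two kinds of schedule:

- **Fixed interval checking** uses rounds $P,2P,3P,\dots$. Continuous checking is the case $P=1$.
- **Exponential phase checking** uses rounds $2,4,8,\dots$. In this case we set $P=2$.

CLiSK-ME makes the same checks but immediately holds $n_i$ smoothed conversations, each maximizing $|X^\top v_i|$. Since $n_i\le\tau$, we take $\bar N_t=dt^2$ for both algorithms. We have $L=1$ for CLiME and $L=1+\sqrt dR$ for CLiSK-ME.

## 4 Theoretical Analysis

This section states the results. The proofs are in the Appendix, and the standard facts they use are listed in Appendix A.9.

By Fact 1, with probability at least $1-\delta/3$ we have $\|\theta_t-\theta^*\|_{M_t}\le\alpha_t$ for all $t$. Call this event $\mathcal E$. On $\mathcal E$, the best mean reward is at most the index of $x_t$, which is at most $x_t^\top\theta^*+2\alpha_t\|x_t\|_{M_t^{-1}}$. Since also $\mathrm{reg}_t\le2$ and $\alpha_T\ge1$,
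$$
\mathrm{reg}_t\le2\alpha_T\min\{1,\|x_t\|_{M_t^{-1}}\}. \tag{2}
$$

### 4.1 Regret Analysis of CLiSK Algorithm

Let $g$ be a standard Gaussian, and define
$$
\kappa=\mathbb E\big[g^2\ \big|\ |g|\le R/\rho\big]\in(0,1),\qquad \bar\rho=\min\{\rho,1\}.
$$
The first lemma is all that we need to know about the selected key term.

**Lemma 1.** In a smoothed conversation, for every fixed $B\succeq0$,
$$
\mathbb E\big[e^{-\|X\|_B^2/(2\rho^2)}\ \big|\ \text{past}\big]\le K\det(I+B)^{-\kappa/2}.
$$

Averaging over $B$ controls all small eigenvalues of $M_t$ together.

**Lemma 2.** Suppose that all conversations are smoothed. With probability at least $1-\delta/2$, for every $t$ with $\kappa N_t\ge\ell_t$, the eigenvalues $\mu_1\le\dots\le\mu_d$ of $M_t$ satisfy
$$
\prod_{j=1}^d\max\Big\{1,\frac{s_t}{\mu_j}\Big\}\le K^{2/\kappa},\qquad\text{where } s_t=\frac{\kappa\rho^2N_t}{e^2}.
$$

This determinant bound controls the regret while time doubles.

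**Lemma 3.** On $\mathcal E$ and the event of Lemma 2, for every $n\le T$,
$$
\sum_{n\le t<2n,\ t\le T}\mathrm{reg}_t\le4\alpha_T\sqrt{\frac n\kappa\Big(\log K+\frac{8n}{\bar\rho^2(N_n+1)}\Big)} .
$$

**Theorem 1 (Regret of CLiSK).** With probability at least $1-\delta$, CLiSK satisfies
$$
\mathrm{Reg}(T)\le14\,\alpha_T\sqrt{\frac T\kappa\Big(\log K+\frac8{\bar\rho^2b}\Big)}=O\big(\sqrt{dT\log T}\big). \tag{3}
$$
The same bound holds with any other selection rule.

As in [3], the $O(\cdot)$ notation treats all parameters other than $d$ and $T$ as constants.

### 4.2 Regret Analysis of CLiME Algorithm

A single check need not restore the minimum eigenvalue, but $O(\log d)$ checks do. Let $J$ be the least positive integer with $(1-c_0^2)^{J/2}\le1/(4d)$.

**Lemma 4.** Under Assumption 3, if $\tau>0$ and CLiME makes at least $J+1$ checks during $[\tau,t]$, then $\lambda_{\min}(M_t)\ge3\alpha\tau/4$.

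**Theorem 2 (Regret of CLiME).** Under Assumption 3, with probability at least $1-\delta$, CLiME with continuous or fixed interval checking satisfies
$$
\mathrm{Reg}(T)\le4\alpha_T\sqrt{2T/\alpha}+2\min\{T,\,3(J+1)P\}=O\big(\sqrt{dT\log T}\big).
$$
With exponential phase checking, the bound is $8\alpha_T\sqrt{2^JT/\alpha}+2^{J+2}$.

**Corollary 1 (Regret of CLiSK-ME).** Each of the following holds with probability at least $1-\delta$.

(a) Under every checking schedule, $\mathrm{Reg}(T)$ is at most $4P$ plus the bound (3) with $b=\alpha/4$. Assumption 3 is not needed.

(b) Under Assumption 3, with continuous or fixed interval checking, $\mathrm{Reg}(T)\le\alpha_T\sqrt T\,(8/\sqrt\alpha+6\sqrt P)$. This bound does not involve $K$.

Both parts give $O(\sqrt{dT\log T})$. Indeed, $\alpha_T^2=O(d\log T)$ when $T\ge d$, and $\mathrm{Reg}(T)\le2T\le2\sqrt{dT}$ otherwise. Part (b) is useful because Assumption 3 forces $K$ to grow with $d$. We do not prove a bound free of $K$ for CLiSK-ME with exponential phase checking.

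### 4.3 Lower Bound for Exponential Phase Checking

The factor $2^{J/2}$ in Theorem 2 is a power of $d$ whose exponent tends to zero as $c_0\to1$. Theorem 2 of [3] has no such factor, but some power of $d$ is necessary.

**Proposition 1.** For every $c_0\in(0,1)$ there is $\gamma>0$ with the following property. For infinitely many $d$, and for each of them infinitely many $T$, there is an instance satisfying Assumptions 1–3 on which CLiME with exponential phase checking, for a valid choice of eigenbases, has
$$
\mathrm{Reg}(T)\ge\tfrac16(d-2)^\gamma\,\alpha_{\lceil T/2\rceil}\sqrt T .
$$
This holds for all nondecreasing radii with $\sqrt\lambda\le\alpha_t=o(\sqrt t)$, including those of [3].

### 4.4 Discussion on Strength and Simplicity

**The statement in [3].** For $K\ge2$, the proof of Theorem 1 in [3] ends with
$$
\mathrm{Reg}(T)\le\frac{8L^2}{b\lambda_{\mathcal K}}\log\frac d\delta+4\alpha_T\sqrt{\frac{2T}{b\lambda_{\mathcal K}}},\qquad \lambda_{\mathcal K}=\frac{c_1\rho^2}{\log K}, \tag{4}
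$$
where $R$ and $\rho$ are constants and $c_1\in(0,1)$ is an unspecified constant. The displayed theorem there inverts $\lambda_{\mathcal K}$ in the second term, which is a slip in substitution.

We have $\log K+8/(\bar\rho^2b)\le13\log K/(\bar\rho^2b)$. Hence (3) implies (4), even without its first term, with
$$
c_1=\frac{\kappa}{80\max\{1,\rho^2\}} .
$$

**The radius.** For CLiSK, (1) makes two corrections to the radius printed in [3]. It has $L^2$ in place of $L$, because $\operatorname{tr}(XX^\top)=\|X\|^2$. It has $\delta/3$ in place of $\delta$, to allow a union bound.

The order of the regret does not depend on these corrections. If the algorithm uses any radii $\alpha'_t\in[0,\alpha_t]$, then on $\mathcal E$,
$$
\mathrm{reg}_t\le\frac{(\alpha_t-\alpha'_t)+(\alpha_t+\alpha'_t)}{\sqrt{\lambda_{\min}(M_t)}}=\frac{2\alpha_t}{\sqrt{\lambda_{\min}(M_t)}} .
$$
Lemma 2 gives $\lambda_{\min}(M_t)\ge K^{-2/\kappa}s_t$ after $O(\alpha_T^2)$ rounds, and $\min\{T,\alpha_T^2\}\le\alpha_T\sqrt T$. So the regret is still $O(\sqrt{dT\log T})$, with a constant polynomial in $K$.

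**The two proofs.** Both use the confidence bound of [2]. Table 1 compares the remaining steps.

*Table 1: Ingredients of the two proofs for CLiSK.*

| Step | Liu et al. [3] | This paper |
|---|---|---|
| Selection rule | Rotate and condition on the greedy winner | Sum over the candidates |
| One conversation | Two imported lemmas on Gaussian maxima | Integrate one coordinate at a time |
| Many conversations | Matrix Chernoff inequality | Average a scalar supermartingale |
| Summing the regret | Minimum eigenvalue after a burn-in | Elliptical potential |

**Two steps of [3] that fail.** Lemma 2 of [3] claims, for a given estimate $\theta_t$, that $\mathbb E[XX^\top]\succeq\lambda_{\mathcal K}I$. Take $R<1$ and $\theta_t=e_1$, and let every key term have first coordinate $-R$. Then $X_1=\max_k(\varepsilon_k)_1-R$. The noise density is at least some $c>0$ on $[-R,R]$, so $\Pr(|X_1|>u)\le e^{-cKu}$ and $\mathbb EX_1^2=O(K^{-2})$. Thus one direction can lose a power of $K$, which our Lemma 2 allows.

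For CLiME, the proof of Lemma 5 of [3] drops the cross terms when it expands $y_iy_i^\top$ along $v_i$. Our Lemma 4 replaces that step. This is why Theorem 2 has an additive $O(P\log d)$ where [3] has $2P$, and why we use the cruder count $\bar N_t=dt^2$ inside the logarithm.

## 5 Related Work

Zhang et al. [1] introduce conversational contextual bandits. Wang et al. [5] estimate one preference vector from both kinds of feedback. The three algorithms studied here, and their target rates, are due to Liu et al. [3]. Zou et al. [6] combine a lower bound on conversational information with an elliptical potential in a generalized linear model. Lemma 3 is similar in spirit but needs only a determinant bound.

Kannan et al. [7] introduce smoothed analysis for linear contextual bandits. Sivakumar et al. [4] obtain the $\rho^2/\log K$ covariance bound for greedy selection under untruncated Gaussian noise. Li et al. [8] apply smoothing to clustering of bandits. Haghtalab et al. [9] control an adaptive smoothed adversary by viewing its choice as one of several independent samples, and the first step of Lemma 1 uses the same idea.

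Oliveira [10] and Mourtada [11] bound the smallest eigenvalue of a sample covariance matrix by averaging scalar exponential inequalities over directions. Lemma 2 applies this idea to several directions at once, through the Gaussian method of mixtures used in [2]. Counting determinant increases, as in Corollary 1(b), also comes from [2].

## 6 Conclusion

We proved the regret bound of CLiSK without analyzing its greedy rule. Selecting among $K$ perturbed key terms costs at most a power of $K$ in a determinant, and hence a factor of order $\sqrt{\log K}$ in the regret. We also proved bounds for CLiME and CLiSK-ME, and showed that CLiME with exponential phase checking can lose a power of the dimension.

## A Appendix

### A.1 Proof of Lemma 1

The exponential at $X$ is at most the sum of the exponentials at the $K$ candidates. It therefore suffices to bound the expectation for one candidate by $\det(I+B)^{-\kappa/2}$.

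Put $r=R/\rho$, $y=\tilde x_k/\rho$ and $h(u)=\int_{-r}^re^{-u^2w^2/2}\,dw$. The expectation for candidate $k$ is
$$
h(1)^{-d}\int_{[-r,r]^d}e^{-(\|z\|^2+\|y+z\|_B^2)/2}\,dz .
$$
Write $I+B=U^\top U$, where $U$ is upper triangular with positive diagonal entries $u_1,\dots,u_d$. These entries are the eigenvalues of $U$, and $\|Uz\|\ge\|z\|$ for all $z$, so $u_j\ge1$. If $z^0$ minimizes the nonnegative quadratic in the exponent, then
$$
\|z\|^2+\|y+z\|_B^2\ge\|U(z-z^0)\|^2 .
$$

The $j$-th coordinate of $U(z-z^0)$ is $u_jz_j$ plus a function of $z_{j+1},\dots,z_d$. Integrate $z_1,z_2,\dots,z_d$ in this order. Among intervals of a given length, the centered one has the largest Gaussian mass, so step $j$ contributes at most $h(u_j)$.

For $u\ge1$,
$$
-\frac{uh'(u)}{h(u)}=\mathbb E\big[g^2\ \big|\ |g|\le ur\big]\ge\kappa ,
$$
so $h(u)\le h(1)u^{-\kappa}$. The expectation is thus at most $\prod_ju_j^{-\kappa}=\det(I+B)^{-\kappa/2}$. ∎

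### A.2 Proof of Lemma 2

Index time by interactions. Let $M$ be the current Gram matrix, let $N$ be the current number of conversations, and put $q=\kappa N$. For $m\le d$ and $W\in\mathbb R^{d\times m}$, define
$$
Z(W)=K^{-N}\det(I+W^\top W)^{q/2}\exp\Big(-\frac{\operatorname{tr}\big(W^\top(M-\lambda I)W\big)}{2\rho^2}\Big).
$$
This process starts at 1, and an arm pull cannot increase it. By Lemma 1 with $B=WW^\top$, a conversation cannot increase it in conditional expectation. So it is a nonnegative supermartingale, and so is its average $Z_m$ over matrices $W$ with independent $\mathcal N(0,\rho^2/\lambda)$ entries. By Fact 3,
$$
Z_m\le(3/\delta)^m\quad\text{for all $m$ and at all times}, \tag{5}
$$
except with probability $\sum_{m\ge1}(\delta/3)^m\le\delta/2$.

We now bound $Z_m$ from below when $q\ge1$. Absorbing the exponential into the Gaussian density changes the covariance of each column of $W$ to $\rho^2M^{-1}$. In an eigenbasis of $M$, this gives
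$$
Z_m=K^{-N}\det(M/\lambda)^{-m/2}\ \mathbb E_G\det\big(I+\rho^2G^\top\operatorname{diag}(\mu_j^{-1})\,G\big)^{q/2},
$$
where $G$ is a $d\times m$ standard Gaussian matrix.

Let $G_0$ consist of the first $m$ rows of $G$. Dropping $I$ and the other rows shows that the last determinant is at least $(\det G_0)^2\prod_{j\le m}(\rho^2/\mu_j)$. Given the diagonal of $G_0$, the mean of $\det G_0$ is the product of the diagonal entries. Jensen's inequality and Fact 4 therefore give
$$
\mathbb E|\det G_0|^q\ge(\mathbb E|g|^q)^m\ge(q/e)^{qm/2}.
$$

Combining this with (5) in round $t$, we obtain
$$
\prod_{j\le m}\Big(\frac{\rho^2q}{e\mu_j}\Big)^{q/2}\le K^{N_t}e^{m\ell_t/2}.
$$
If $q\ge\ell_t$, then $q\ge1$, and raising both sides to the power $2/q$ gives $\prod_{j\le m}(s_t/\mu_j)\le K^{2/\kappa}$. Take $m$ to be the number of eigenvalues below $s_t$. If there are none, the claim is trivial. ∎

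### A.3 Proof of Lemma 3

If $\kappa N_n<\alpha_T^2$, then $\kappa(N_n+1)\le2\alpha_T^2$. The claimed bound then exceeds the trivial bound $2n$.

Otherwise, Lemma 2 applies in round $n$. Let $\bar M$ be $M_n$ with every eigenvalue below $s_n$ raised to $s_n$. Let $A=\sum x_tx_t^\top$, summed over the rounds in question, so that $\operatorname{tr}A\le n$. Since $M_n\preceq\bar M$ and $\log\det$ is concave,
$$
\log\frac{\det(M_n+A)}{\det M_n}\le\log\frac{\det\bar M}{\det M_n}+\operatorname{tr}(\bar M^{-1}A)\le\frac2\kappa\log K+\frac n{s_n}.
$$
We have $M_t\succeq M_n+\sum_{n\le i<t}x_ix_i^\top$. So (2), the Cauchy–Schwarz inequality and Fact 2 bound the regret of these rounds by
$$
2\alpha_T\sqrt{2n\Big(\frac2\kappa\log K+\frac n{s_n}\Big)} .
$$
The claim follows because $N_n\ge(N_n+1)/2$ and $e^2<8$. ∎

### A.4 Proof of Theorem 1

The two events in Lemma 3 hold together with probability at least $1-\delta/3-\delta/2$. For CLiSK, $N_n+1\ge bn$. Sum Lemma 3 over the powers of two $n\le T$, and use $\sum\sqrt n\le3.5\sqrt T$. This gives the explicit bound in (3). Finally, $L^2/d\le(1+R)^2$, so $\alpha_T=O(\sqrt{d\log T})$. ∎

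### A.5 Proof of Lemma 4

For symmetric $A$, let $\phi(A)=\max_{0\preceq Q\preceq I}\operatorname{tr}(QA)$ be the sum of its positive eigenvalues. This function is monotone and sublinear.

Put $s=\alpha\tau$, and consider a check in a round at least $\tau$. Let $M$ be the Gram matrix at this check and $M'$ the one at the next check. Put $D_i=\max\{s-\mu_i,0\}$. Whenever $D_i>0$ we have $n_i\ge D_i$, so
$$
sI-M'\preceq\sum_{i:D_i>0}D_i\,(v_iv_i^\top-y_iy_i^\top).
$$
For unit vectors $v$ and $y$, we have $\phi(vv^\top-yy^\top)=\sqrt{1-(v^\top y)^2}$. Hence
$$
\phi(sI-M')\le\sqrt{1-c_0^2}\ \phi(sI-M).
$$
The initial value is at most $ds$. After $J$ such steps, $\phi(sI-M_t)\le s/4$, which gives $\lambda_{\min}(M_t)\ge3s/4$. ∎

### A.6 Proof of Theorem 2

With fixed intervals and $t\ge3(J+1)P$, the interval $[2t/3,t]$ contains at least $J+1$ checks. Lemma 4 gives $\lambda_{\min}(M_t)\ge\alpha t/2$.

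With exponential phases and $t\ge2^{J+1}$, the interval $[2^{-J-1}t,t]$ contains at least $J+1$ checks. Lemma 4 gives $\lambda_{\min}(M_t)\ge2^{-J-2}\alpha t$.

In both cases, charge 2 for each earlier round. Sum (2) over the later rounds, using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. ∎

### A.7 Proof of Corollary 1

Call a check in round $\tau$ *bad* if it finds an eigenvalue below $\alpha\tau/2$.

(a) We follow A.4. The blocks $[n,2n)$ with $n<P$ cost at most $4P$ in total. For $n\ge P$, there is a check in $(n/2,n]$. If it is bad, then $N_n\ge\alpha n/4$, and we apply Lemma 3. Otherwise $\lambda_{\min}(M_n)\ge\alpha n/4$, and (2) gives the smaller bound $4\alpha_T\sqrt{n/\alpha}$ for the block.

(b) At a bad check, fix an eigenpair $(\mu,v)$ with $\mu<\alpha\tau/2$, and a key term $k$ with $|\tilde x_k^\top v|\ge c_0$. At least $\alpha\tau/(2c_0^2)$ conversations are held for $v$. In each of them, $\varepsilon_k^\top v$ has the sign of $\tilde x_k^\top v$ with probability $1/2$, independently, and in that case $|X^\top v|\ge c_0$.

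Call the check *successful* if this happens in at least half of these conversations. Success has conditional probability at least $1/2$. It adds at least $\alpha\tau/4\ge\mu/2$ to $v^\top Mv$, and so multiplies $\det M$ by at least $3/2$.

Let $n_{\rm bad}$ and $n_{\rm suc}$ count the bad and the successful checks. Then $(4/3)^{n_{\rm bad}}2^{-n_{\rm suc}}$ is a supermartingale. By Fact 3, with probability at least $1-\delta/3$,
$$
n_{\rm bad}\log\frac43\le\log\frac3\delta+\frac{\log2}{\log(3/2)}\log\det(M_T/\lambda),
$$
and hence $n_{\rm bad}\le6\alpha_T^2$.

If the latest check at round $t$ is not bad, then $\lambda_{\min}(M_t)\ge\alpha t/4$. By (2), such rounds cost at most $8\alpha_T\sqrt{T/\alpha}$ in total. There are at most $P(1+n_{\rm bad})\le9P\alpha_T^2$ other rounds. They cost at most $2\min\{T,9P\alpha_T^2\}\le6\alpha_T\sqrt{PT}$. ∎

### A.8 Proof of Proposition 1

We choose key terms so that the last $j$ checks all miss one subspace, and then offer bad arms in that subspace.

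*Key terms.* Choose $\epsilon\in(0,\pi/6)$ with $\cos3\epsilon\ge c_0$, and a power of two $r$ with $r^{-1/2}\le\sin(\epsilon/3)$. For $j\ge6$, put $m=2^j$ and $d=2+mr^j$. Take coordinate subspaces
$$
\operatorname{span}(e_1,e_2)=F_0\subset F_1\subset\dots\subset F_{j+1}=\mathbb R^d,\qquad\dim F_i^\perp=mr^{j-i}\quad(0\le i\le j),
$$
and angles $\epsilon=\epsilon_0<\dots<\epsilon_{j+1}=2\epsilon$.

Let $S_0$ be the unit circle of $F_0$. For $i\ge1$, let $S_i$ consist of the unit vectors of $F_i$ at angle at least $\epsilon_i$ from $F_{i-1}$. The key terms are the coordinate vectors together with a finite angular $\eta$-net of each $S_i$. Here $\eta$ is smaller than $\epsilon/3$ and than every gap $\epsilon_{i+1}-\epsilon_i$.

Every unit vector of $F_i$ is within angle $\epsilon_i+\eta$ of a key term in $F_i$. The case $i=j+1$ gives Assumption 3. For $i\le j$, every key term outside $F_i$ is at angle at least $\epsilon_{i+1}$ from $F_i$. Therefore an eigenvector selects a key term in $F_i$ in both of these cases:

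- it lies in $F_i$;
- $i\ge1$ and it is within angle $\epsilon/3$ of $F_i\cap F_{i-1}^\perp$.

Each vector of a Hadamard basis of $F_{i-1}^\perp$ falls under the second case, because its projection on $F_i^\perp$ has norm $r^{-1/2}$.

*Checks.* Let $n$ be a large power of two. Put $T=2n-1$ and $\Delta=\frac14\alpha_n\sqrt{m/n}\le1$. Take $\theta^*=e_1$ and zero noise. Before round $n$, offer only the arm $x^*=\Delta e_1+\sqrt{1-\Delta^2}\,e_2$.

At the checks up to round $n/m$, use the coordinate basis on $F_0^\perp$. Each of these vectors selects itself up to sign. So once these conversations are complete, the Gram matrix acts on $F_0^\perp$ as a scalar $\mu$. Since $\alpha<c_0^2$ and $n$ is large, $\mu\le n/m+1$.

For $i=1,\dots,j$, use a Hadamard basis on $F_{i-1}^\perp$ at the check in round $2^in/m$. All key terms selected at this check lie in $F_i$. By induction, the Gram matrix still acts as $\mu$ on $F_i^\perp$, so each of these bases is a valid choice.

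*Arms.* In rounds $n,\dots,2n-1$, offer $x^*$ and $u_t$, where $u_t$ cycles through the $m$ coordinate vectors of $F_j^\perp$. Then $u_t$ is an eigenvector of $M_t$ with eigenvalue at most $2n/m$.

Since $\theta_t=\theta^*-\lambda M_t^{-1}\theta^*$, the index of $u_t$ is at least $\alpha_t\sqrt{m/(2n)}$. The index of $x^*$ is at most
$$
\Delta+(\sqrt\lambda+\alpha_t)\|x^*\|_{M_t^{-1}}\le\Delta+\frac{2\alpha_t}{\sqrt{n-1}},
$$
which is smaller because $m\ge64$. So CLiME always pulls $u_t$, and its regret is $n\Delta=\frac14\alpha_n\sqrt{mn}$. Finally, $\sqrt m=(d-2)^\gamma$ with $\gamma=1/(2\log_2(2r))$. ∎

### A.9 Technical Inequalities

**Fact 1 (Confidence ellipsoid, Theorem 2 of [2]).** Let $y_i=z_i^\top\theta^*+\eta_i$, where $z_i$ is predictable, $\eta_i$ is conditionally 1-sub-Gaussian, and $\|\theta^*\|\le1$. Put $V_n=\lambda I+\sum_{i\le n}z_iz_i^\top$. With probability at least $1-\delta'$, for all $n$,
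$$
\Big\|V_n^{-1}\sum_{i\le n}y_iz_i-\theta^*\Big\|_{V_n}\le\sqrt\lambda+\sqrt{2\log(1/\delta')+\log\det(V_n/\lambda)} .
$$

**Fact 2 (Elliptical potential, Lemma 11 of [2]).** If $V_0\succ0$ and $V_i=V_{i-1}+z_iz_i^\top$, then
$$
\sum_{i\le n}\min\{1,\|z_i\|_{V_{i-1}^{-1}}^2\}\le2\log\frac{\det V_n}{\det V_0}.
$$
This follows from $\det V_i=(1+\|z_i\|^2_{V_{i-1}^{-1}})\det V_{i-1}$ and $\min\{1,u\}\le2\log(1+u)$.

**Fact 3 (Ville's inequality).** A nonnegative supermartingale that starts at 1 ever exceeds $a$ with probability at most $1/a$.

**Fact 4 (Gaussian moments).** For $q\ge1$, we have $\mathbb E|g|^q\ge(q/e)^{q/2}$. Indeed, Stirling's bound $\Gamma(x)\ge\sqrt{2\pi}\,x^{x-1/2}e^{-x}$ and the inequality $(1+1/q)^q\ge2$ give
$$
\mathbb E|g|^q=\frac{2^{q/2}}{\sqrt\pi}\,\Gamma\Big(\frac{q+1}2\Big)\ge\sqrt{\frac2e}\Big(\frac{q+1}e\Big)^{q/2}\ge\Big(\frac qe\Big)^{q/2}.
$$
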